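# On the Most Likely Random Geometric Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely the most likely outcome of a hard random geometric graph (RGG) is. The graph joins those pairs among $m$ uniform points that are within distance $r$, in the unit cube or unit torus of fixed dimension $d\ge2$. For every fixed $r$ strictly between $0$ and the diameter, we prove that the most likely unlabelled graph has probability $\kappa(r)^{m+o(m)}$, and that two independent copies are isomorphic with probability $\kappa(r)^{2m+o(m)}$. Here $\kappa(r)$ is the supremum of the volumes of sets with no two points at distance exactly $r$. If $r\to0$ and $mr^d\gg\log m/\log\log m$, the base becomes the constant in Moser's problem on sets avoiding unit distances, which lies between $0.2293$ and $0.2470$ in the plane. If $mr^d\ll\log m/\log\log m$, the base becomes $1$. For fixed $r$, we also obtain a variational formula for the strong converse exponent of compressing the labelled or unlabelled graph. On the torus, at $1-\varepsilon$ times the entropy, this exponent is $(d-1)\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.

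## I. Introduction

Wireless and other spatial networks are often modelled by placing nodes at random and linking those that are close. The resulting random geometric graph [1] has strongly dependent edges, so it behaves quite differently from a classical information source.

Work on graph compression has concentrated on Shannon entropy. It has been studied for Erdős–Rényi structures [2], block models [3], soft RGGs [4] and one-dimensional hard RGGs [5], [6]. Vippathalla, Coon and Badiu [7] proved that a hard RGG $G_m$ on $\mathbb T^d$ with fixed range $r\le1/4$ has $H(G_m)\sim dm\log m$. They deduced that its unlabelled version $S_m$ has entropy at least $(d-1-o(1))m\log m$, and they conjectured the leading term of $H(G_m)$ for the other ranges and for the cube. Explicit bounds for $d=1$ appear in [8], and small graphs and high dimensions are treated in [9].

These results concern typical graphs, whose probabilities are $m^{-\Theta(m)}$. We study the other end of the distribution. *How likely is the most likely structure, and what does it look like? How much probability can a codebook capture at a rate below the entropy?* For memoryless sources, the last question is answered by the strong converse exponent [10]. We know of no earlier answer to these questions for RGGs.

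The answers come from extremal geometry. For $d\ge2$ and fixed $r$, we show that
$$\max_s\ \mathbb P(S_m=s)=\kappa(r)^{m+o(m)},$$
where $\kappa(r)$ is the supremum of the volumes of sets that avoid the distance $r$. Finding the densest such sets in the plane is an open problem of Leo Moser [11], [12]. We extend the formula to every rate below the entropy. For vanishing ranges, we find a transition at mean degree of order $\log m/\log\log m$.

Several ingredients are borrowed. Counting geometric graphs by sign patterns follows [13] and [7]. Estimating the volume of the cell in which a vertex must lie is the idea behind the lower bounds of [7]. The use of the Fourier decay of the sphere to obtain compactness goes back to Bourgain [14] and Bukh [15]. Density points are used as in [16]. Closest in spirit is the work of Cohen and Mani [17], who use this compactness to describe typical distance-avoiding sets. The main new step is to show that a prescribed fraction of the vertices lie in small cells even when the point configuration is exponentially atypical.

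## II. Preliminaries

Throughout, $d\ge2$ is fixed and logarithms are natural. The domain $K$ is either $[0,1]^d$ with the Euclidean distance or $\mathbb T^d$ with the toroidal distance, and $0<r<\operatorname{diam}K$. The range $r$ is fixed except in Theorem 6. We write $|A|$ for volume and $\#A$ for cardinality.

Let $X_1,\dots,X_m$ be independent and uniform on $K$. The graph $G_m$ on $[m]$ joins $i\ne j$ when $\operatorname{dist}(X_i,X_j)\le r$. Its *structure* $S_m$ is its isomorphism class.

### A. Probability of correct decoding

For a discrete random variable $Z$ and an integer $M\ge1$, let
$$P_c(Z,M)=\max_{\#\mathcal C\le M}\mathbb P(Z\in\mathcal C).$$
This is the best probability of correct decoding with $M$ codewords. A sequence $M_m$ has *rate $t$ for $G_m$* if $\log M_m/(dm\log m)\to t$. It has *rate $t$ for $S_m$* if $\log M_m/((d-1)m\log m)\to t$.

### B. Sets avoiding a distance

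A set *avoids $r$* if no two of its points are at distance exactly $r$. Let $\kappa(r)$ be the supremum of $|A|$ over compact, or equivalently measurable, sets $A\subseteq K$ that avoid $r$. A small ball avoids $r$, so $\kappa(r)>0$. Two small balls that differ by a translation of length $r$ cannot both be more than half filled, so $\kappa(r)<1$.

Moser's constant $\kappa_d$, usually written $m_1(\mathbb R^d)$, is the supremum of the upper densities of measurable subsets of $\mathbb R^d$ that avoid $1$. It is known [11], [12] that $0.2293\le\kappa_2\le0.2470$. On the cube,
$$\kappa_d\le\kappa(r)\le\kappa_d+2dr\qquad(r<1/2).\tag{1}$$
The first inequality follows by scaling and averaging over unit cubes. For the second, intersect an avoiding set with $[r,1-r]^d$ and repeat it periodically.

Call a pair $(A,B)$ of disjoint compact subsets of $K$ *separated* if no point of $A$ is at distance exactly $r$ from a point of $A\cup B$. With the usual conventions for zeros, put
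$$\Phi(p;A,B)=(1-p)\log\frac{1-p}{|A|}+p\log\frac p{|B|},$$
and for $0\le t\le1$ define
$$I(t)=\inf\{\Phi(p;A,B):\ 0\le p\le t,\ (A,B)\text{ separated}\}.\tag{2}$$
The function $I$ is nonnegative and nonincreasing, and $I(0)=\log(1/\kappa(r))$.

## III. Likely Outcomes of an RGG

### A. Compression below the entropy

We begin with the converse, which is the main part of the work.

**Theorem 1.** *Let $Z_m$ be $G_m$ or $S_m$, and let $M_m$ have rate $t\in[0,1)$ for $Z_m$. Then*
$$P_c(Z_m,M_m)\le e^{-mI(t)+o(m)}.$$

*Proof.* See Section IV-A. ∎

The matching code bets that a fraction $1-p$ of the points fall in $A$ and the rest in $B$. The adjacencies of the points in $A$ are then determined by rough positions, so they cost nothing at order $m\log m$.

**Theorem 2.** *In the setting of Theorem 1, assume also that $(\log M_m)/m\to\infty$ if $Z_m=G_m$. Then*
$$P_c(Z_m,M_m)\ge e^{-mI(t)-o(m)}.$$

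*Proof.* See Section IV-B. ∎

The extra assumption is automatic when $t>0$. Together, the two bounds determine the strong converse exponent.

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$\lim_{m\to\infty}-\frac1m\log P_c(Z_m,M_m)=I(t).$$

### B. The most likely structure

A *$q$-blow-up* is a graph whose vertices can be divided into at most $q$ cliques, any two of which are either completely joined or not joined at all.

**Theorem 4.** *For every fixed $\alpha>1$,*
$$\max_s\mathbb P(S_m=s)=\kappa(r)^{m+o(m)},\qquad\sum_s\mathbb P(S_m=s)^\alpha=\kappa(r)^{\alpha m+o(m)}.\tag{3}$$
*Moreover, for all $C,\varepsilon>0$ there is a $q$ such that, for all large $m$, every structure of probability at least $e^{-Cm}$ becomes a $q$-blow-up after deleting at most $\varepsilon m$ vertices.*

*Proof.* See Section IV-C. ∎

For $\alpha=2$, the sum in (3) is the probability that two independent RGGs are isomorphic. In general, (3) says that the Rényi entropy of $S_m$ of order $\alpha>1$ is asymptotic to $\frac{\alpha}{\alpha-1}m\log(1/\kappa(r))$.

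The complete graph is far from optimal when $r$ is small. In the square, its probability is at most $(\pi r^2)^{m-1}$. By (1) and (3), some structure has probability at least $0.229^m$ for all large $m$.

### C. Rates near the entropy

The *core* of $K$ is the set of points within distance $r$ of every point of $K$. Its volume $\gamma$ is zero on the torus, and also on the cube when $r\le\sqrt d/2$.

**Theorem 5.** *We have $I(t)>0$ if and only if $t<1-\gamma$. On the torus, as $\varepsilon\downarrow0$,*
$$I(1-\varepsilon)=(d-1)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).\tag{4}$$

*Proof.* See Appendix A. ∎

The leading term in (4) does not depend on $r$. By comparison, the exponent of a nondegenerate memoryless source vanishes quadratically at the entropy. The point at which $I$ vanishes also gives the Shannon entropies.

**Corollary 1.** *On both domains, $H(G_m)\sim(1-\gamma)dm\log m$ and $H(S_m)\sim(1-\gamma)(d-1)m\log m$.*

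*Proof.* See Appendix A. ∎

This agrees with the conjecture of [7] when $\gamma=0$. On the cube with $r>\sqrt d/2$, that conjecture uses the part of the cube within distance $r-\sqrt d/2$ of the centre in place of the core. The core contains this set and has strictly larger volume, so the conjectured constant is too large. To see this, take an interior point at distance exactly $r-\sqrt d/2$ from the centre and on no main diagonal. It is at distance less than $r$ from every corner, so a neighbourhood of it lies in the core.

### D. Vanishing connection range

**Theorem 6.** *Let $r=r_m\to0$ and $\Delta=mr^d$. On both domains, the following hold.*

1. *If $\Delta\log\log m/\log m\to\infty$, then $P_c(S_m,M_m)=\kappa_d^{\,m+o(m)}$ whenever $\log M_m=o(m\log\Delta)$, and (3) holds with $\kappa_d$ in place of $\kappa(r)$.*
2. *If $\Delta\log\log m/\log m\to0$, then $\max_s\mathbb P(S_m=s)=e^{-o(m)}$.*

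*Proof.* See Appendix B. ∎

The mean degree is proportional to $\Delta$. Below the threshold, it is cheap to break the graph into components so small that only $m^{o(1)}$ shapes occur. The structure then records only their multiplicities.

## IV. Proofs

To treat the two domains together, regard $K$ as a subset of $\mathbb X=\mathbb R^d/\ell\mathbb Z^d$, with $\ell=1$ for the torus and $\ell=4\sqrt d$ for the cube. This preserves distances. Let $\sigma$ be surface measure on the unit sphere, let $\omega$ be its total mass, and put
$$\Omega=\{u:\|u\|=1,\ \|ru\|_\infty<\ell/2\}.$$
Then $\operatorname{dist}(x,y)=r$ if and only if $y=x+ru$ for some $u\in\overline\Omega$. Indeed, since $r<\ell\sqrt d/2$, a vector of length $r$ in $[-\ell/2,\ell/2]^d$ has a coordinate of modulus less than $\ell/2$. That coordinate can be enlarged slightly while the others shrink. In particular, $\sigma(\Omega)>0$.

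A *density* means a Borel probability density on $K$, extended by zero to $\mathbb X$. For a density $f$, define
$$D(f)=\int f\log f,\qquad Tf(x)=\int_\Omega f(x+ru)\,d\sigma(u),\qquad a(f)=\int_{\{Tf>0\}}f.$$

Let $L_m$ be the empirical measure of $X_1,\dots,X_m$. We use Sanov's theorem in the weak topology [18, Thm. 6.2.10]. With $D=\infty$ for measures without a density, it says that the sets $\{D\le c\}$ are compact, and that $\limsup\frac1m\log\mathbb P(L_m\in F)\le-\inf_FD$ for every closed set $F$.

### A. Proof of Theorem 1: Upper bound

**Lemma 1.** *Every density satisfies $D(f)\ge I(a(f))$.*

*Proof.* Put $F=\{f>0\}$, $A_0=F\cap\{Tf=0\}$ and $B_0=F\setminus A_0$. Jensen's inequality gives $D(f)\ge\Phi(a(f);A_0,B_0)$.

The function $\varphi(z)=|A_0\cap(F-z)|$ is continuous, and
$$\int_\Omega\varphi(ru)\,d\sigma(u)=\int_{A_0}T\mathbf 1_F=0.$$
Hence $\varphi(ru)=0$ for all $u\in\overline\Omega$. If $x$ is a Lebesgue density point of $A_0$ and $y$ is one of $F$, then $\varphi(y-x)>0$, so $\operatorname{dist}(x,y)\ne r$.

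Thus compact sets $A\subseteq A_0$ and $B\subseteq B_0$ that consist of density points of $A_0$ and $B_0$ form a separated pair. Their volumes can be made arbitrarily close to $|A_0|$ and $|B_0|$. ∎

The theorem will follow from Lemma 1 and a local estimate.

**Lemma 2.** *Let $t\ge0$, $c>0$, and let $f$ be a density with $a(f)>t$. Then $f$ has a weakly open neighbourhood $U$ with the following property. If $Z_m$ is $G_m$ or $S_m$, $M_m$ has rate $t$ for $Z_m$, and $\#\mathcal C_m\le M_m$, then for all large $m$,*
$$\mathbb P(L_m\in U,\ Z_m\in\mathcal C_m)\le e^{-cm}.$$

We prove this by setting aside a small fraction of the points as *anchors*. Their spheres will confine nearly $a(f)m$ of the other points to cells of volume at most $m^{-d+o(1)}$.

Fix $f$ and put $\delta=(a(f)-t)/6$. For $0<\tau\le1$, let $\Omega_\tau$ be the set of unit vectors with $\|ru\|_\infty\le\ell/2-\tau$. Define measures on the sphere by
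$$d\mu_x(u)=\mathbf 1_{\Omega_\tau}(u)f(x+ru)\,d\sigma(u).$$
Let $W$ be the set of $x\in K$ such that $\mu_x$ has mass at most $1/\tau$ and $\int\langle u,e\rangle^2d\mu_x\ge\tau$ for every unit vector $e$.

Hyperplanes are $\sigma$-null, so each $x\in K$ with $0<Tf(x)<\infty$ belongs to $W$ for all small $\tau$. Also, $Tf<\infty$ almost everywhere. By Fatou's lemma, we can fix $\tau$ so that
$$\int_Wf>a(f)-\delta.\tag{5}$$

Let $Y_1,\dots,Y_n\in K$ be anchors, with empirical measure $\nu$. For $0<h<\min(\tau,r)/2$, put $J^-=(r-h,r]$ and $J^+=(r,r+h]$. The anchors just inside and just outside the sphere about $x$ are recorded by the measures
$$\nu_x^\pm=\frac1{nh}\sum\rho^{1-d}\,\delta_u .$$
Here $\delta_u$ is a point mass, and the sum runs over the anchors $Y_i=x+\rho u$ with $\rho\in J^\pm$ and $u\in\Omega_\tau$. Define the discrepancy
$$\mathcal E(x)=\sum_\pm\sum_\psi\Big|\int\psi\,d\nu_x^\pm-\int\psi\,d\mu_x\Big|,$$
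where $\psi$ runs over $1$, $u_i$ and $u_iu_j$, for all $i$ and all ordered pairs $(i,j)$. Finally, put $\beta=\tau^2/10$ and $\lambda_0=\min(\tau,\beta r)/2$.

**Lemma 3.** *Suppose that $x\in W$, $\mathcal E(x)\le\beta$ and $2h/\beta<\operatorname{dist}(x,x')\le\lambda_0$. Then some anchor is within distance $r$ of exactly one of $x$ and $x'$.*

*Proof.* Write $x'=x+\lambda e$ with $\lambda=\operatorname{dist}(x,x')$ and $\|e\|=1$, and put $z=\langle u,e\rangle$. Consider an anchor $Y=x+\rho u$ counted by $\nu_x^\pm$. Since $\|\rho u-\lambda e\|_\infty\le\ell/2$, we have $\operatorname{dist}(x',Y)=\|\rho u-\lambda e\|$. Therefore
$$\rho-\lambda z\le\operatorname{dist}(x',Y)\le\rho-\lambda z+\frac{\lambda^2}{2\rho}\le\rho-\lambda z+\frac{\lambda\beta}2 .$$
Because $\lambda\beta>2h$, an inner anchor with $z\le-\beta$ has the required property. So does an outer anchor with $z\ge\beta$.

Suppose that neither exists. The integrals of $1$, $z$ and $z^2$ against $\nu_x^\pm$ are within $\beta$ of those against $\mu_x$. In particular, each $\nu_x^\pm$ has mass at most $2/\tau$. Since $z^2\le z+2\beta$ on $[-\beta,1]$,
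$$\tau-\beta\le\int z^2d\nu_x^-\le\int z\,d\nu_x^-+\frac{4\beta}\tau\le\int z\,d\nu_x^++2\beta+\frac{4\beta}\tau\le2\beta+\frac{6\beta}\tau .$$
This gives $\tau\le9\beta/\tau=0.9\tau$, a contradiction. ∎

Next we show that finitely many Fourier coefficients of $\nu$ control $\mathcal E$, outside an event whose exponential rate can be made as large as we wish. We need the following form of Talagrand's inequality.

**Theorem 7** (Bousquet [19], [20, Thm. 12.5]). *Let $Y_1,\dots,Y_n$ be i.i.d., and let $Z=\sup_F\sum_iF(Y_i)$ over a countable class of functions with $\mathbb EF(Y_1)=0$, $|F|\le b$ and $\mathbb EF(Y_1)^2\le v$. For $\lambda\ge0$,*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)/b}\le\Big(\frac{nv}{b^2}+\frac{2\,\mathbb EZ}b\Big)(e^\lambda-1-\lambda).$$

We write $\hat\mu(\xi)=\int e^{-i\langle\xi,x\rangle}d\mu(x)$ for $\xi\in(2\pi/\ell)\mathbb Z^d$, and we take function norms on $\mathbb X$.

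**Lemma 4.** *Let the anchors be independent and uniform on $K$. For all $\varepsilon,\Lambda>0$, there are a finite set $\Xi$ of frequencies and a number $\zeta>0$ such that, if $h\to0$ and $nh\to\infty$, then for all large $n$,*
$$\mathbb P\Big(\max_\Xi|\hat\nu-\hat f|<\zeta,\ \ \|\mathcal E\|_1>\varepsilon\Big)\le e^{-\Lambda n}.$$

*Proof.* Since $\mathcal E$ has finitely many terms, it suffices to treat one sign and one $\psi$. Define $k(-\rho u)=\psi(u)/(h\rho^{d-1})$ for $\rho\in J^\pm$ and $u\in\Omega_\tau$, and $k=0$ elsewhere. Let $k_0$ be the image of the signed measure $\psi\mathbf 1_{\Omega_\tau}\sigma$ under $u\mapsto-ru$. The term in question is $|k*\nu-k_0*f|$. Both $k$ and $k_0$ have total variation at most $\omega$, and $\|k\|_2^2=O(1/h)$.

Put $\chi(y)=\int_{\Omega_\tau}\psi(u)e^{i\langle y,u\rangle}d\sigma(u)$. Then
$$\hat k(\xi)=\frac1h\int_{J^\pm}\chi(\rho\xi)\,d\rho,\qquad\hat k_0(\xi)=\chi(r\xi).$$
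The function $\chi$ is continuous and tends to zero at infinity. Indeed, the Fourier transform of $\sigma$ tends to zero when $d\ge2$, and $\psi\mathbf 1_{\Omega_\tau}$ can be approximated in $L^1(\sigma)$ by linear combinations of exponentials.

Let $\phi_N$ be the Fejér kernel on $\mathbb X$, normalized to have integral $1$. It is a nonnegative trigonometric polynomial with $0\le\hat\phi_N\le1$, and $\hat\phi_N\to1$ pointwise. For $k_1=k-k*\phi_N$, we obtain
$$\|k_1\|_1\le2\omega,\qquad\|k_1\|_2^2=O(1/h),\qquad\sup|\hat k_1|\le\eta_N,$$
where $\eta_N$ does not depend on $h$ and tends to zero as $N\to\infty$. Decompose
$$k*\nu-k_0*f=k_1*(\nu-\mathbf 1_K)+\phi_N*(k*\nu-k_0*f)+\big[k_1*\mathbf 1_K+k_0*(\phi_N*f-f)\big].\tag{6}$$

By Plancherel's theorem, the bracket has $L^1$ norm at most $\ell^{d/2}\eta_N+\omega\|\phi_N*f-f\|_1$. This is at most $\varepsilon/3$ for large $N$.

For the first term, let $Z=n\|k_1*(\nu-\mathbf 1_K)\|_1$. Independence and Cauchy–Schwarz give $\mathbb EZ\le\ell^{d/2}\sqrt n\,\|k_1\|_2=o(n)$. By duality,
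$$Z=\sup_w\sum_i\big(F_w(Y_i)-\mathbb EF_w(Y_i)\big),\qquad F_w(y)=\int w(x)k_1(x-y)\,dx,$$
where $w$ runs over the rational-valued dyadic step functions bounded by $1$. We have $|F_w|\le2\omega$ and $\mathbb EF_w(Y_1)^2\le\|F_w\|_2^2\le\ell^d\eta_N^2$. Theorem 7 with $b=4\omega$ gives, for fixed $\lambda$,
$$\mathbb P(Z\ge\varepsilon n/3)\le\exp\Big(-\frac{\lambda\varepsilon n}{12\omega}+\frac{\ell^d\eta_N^2e^\lambda}{16\omega^2}\,n+o(n)\Big).$$
Choose $\lambda=12\omega(\Lambda+2)/\varepsilon$. Then fix $N$ large enough for the bound on the bracket to hold and for the middle term of this exponent to be at most $n$. The probability is now at most $e^{-\Lambda n}$ for large $n$.

Finally, let $\Xi$ be the support of $\hat\phi_N$. When $\max_\Xi|\hat\nu-\hat f|<\zeta$, the second term of (6) has $L^1$ norm at most
$$\sum_\Xi|\hat k\hat\nu-\hat k_0\hat f|\le\omega\zeta\,\#\Xi+o(1).$$
This is below $\varepsilon/3$ for small $\zeta$ and large $n$. ∎

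*Proof of Lemma 2.* Put $n=\lceil\delta m\rceil$ and $h=(\log m)/m$. Choose $\eta>0$ with $4(2\eta)^\delta\le e^{-c-1}$. Take $\Xi$ and $\zeta$ from Lemma 4 with $\varepsilon=\beta\eta$ and $\Lambda=(c+2)/\delta$. Choose $O\supseteq W$, open in $K$, with $|O\setminus W|\le\eta$. By (5),
$$U=\Big\{\mu:\ \mu(O)>a(f)-\delta,\ \ \max_\Xi|\hat\mu-\hat f|<\zeta/2\Big\}$$
is an open neighbourhood of $f$.

If $L_m\in U$ and $m$ is large, then some set $V\subseteq[m]$ of size $n$ has an empirical measure $\nu$ with $\max_\Xi|\hat\nu-\hat f|<\zeta$. This is because a uniformly random such set satisfies $\mathbb E|\hat\nu(\xi)-\hat L_m(\xi)|^2\le1/n$ for each $\xi$.

For each fixed $V$ of size $n$, use $(X_i)_{i\in V}$ as anchors and consider two exceptional events.

- We have $\max_\Xi|\hat\nu-\hat f|<\zeta$ but $\|\mathcal E\|_1>\beta\eta$. By Lemma 4, this has probability at most $e^{-(c+2)m}$.
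- We have $\|\mathcal E\|_1\le\beta\eta$, but at least $\delta m$ non-anchor points lie in $(O\setminus W)\cup\{\mathcal E>\beta\}$. This set depends only on the anchors and has volume at most $2\eta$. The event therefore has probability at most $2^m(2\eta)^{\delta m}$.

There are at most $2^m$ sets $V$, so all these events together have probability at most $2e^{-(c+1)m}$.

Partition $K$ into a fixed number $q$ of pieces of diameter at most $\lambda_0$. A *cell* consists of the points of one piece that are within distance $r$ of exactly a prescribed set of anchors. Call a cell *small* if its volume is at most $v=(4h/\beta)^d=m^{-d+o(1)}$. By Lemma 3, every $x\in W$ with $\mathcal E(x)\le\beta$ lies in a small cell.

Suppose that $L_m\in U$ and that no exceptional event occurs. Then, for some $V$, the number of non-anchor points in small cells is at least
$$(a(f)-\delta)m-n-\delta m\ \ge\ n':=\lceil(t+2\delta)m\rceil .$$
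Let $\mathcal A$ be the event that some $V$ has at least $n'$ non-anchor points in small cells.

Fix a labelled graph $g$. Choose $V$, the $n'$ further labels, and the pieces containing their points. There are at most $(4q)^m$ choices. Given the anchor positions, the event $G_m=g$ prescribes a cell for each of these $n'$ points. We need only consider the case in which all these cells are small, so
$$\mathbb P(\mathcal A,\ G_m=g)\le(4q)^mv^{n'}=m^{-(dt+2d\delta-o(1))m}.\tag{7}$$
If $G_m$ is only required to be isomorphic to $g$, also choose the images of the $n+n'$ selected vertices under an isomorphism. The cells are again prescribed, so
$$\mathbb P(\mathcal A,\ G_m\cong g)\le m^{n+n'}(4q)^mv^{n'}=m^{-((d-1)t+(2d-3)\delta-o(1))m}.\tag{8}$$
Both bounds are uniform in $g$. Since $d\ge2$, summing the appropriate one over $\mathcal C_m$ gives at most $m^{-(\delta-o(1))m}$. Adding $2e^{-(c+1)m}$ proves the lemma. ∎

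We can now prove Theorem 1. There is nothing to prove if $I(t)=0$, so let $0<c<I(t)$. By Lemma 1, every $f$ in the compact set $\{D\le c\}$ has $a(f)>t$. Cover this set by finitely many neighbourhoods from Lemma 2. By Sanov's theorem, $L_m$ lies outside their union with probability at most $e^{-cm+o(m)}$. Hence $P_c(Z_m,M_m)\le e^{-cm+o(m)}$. Letting $c\uparrow I(t)$ completes the proof. ∎

### B. Proof of Theorem 2: Lower bound

**Theorem 8** (Warren [21]). *If $u\ge v$, then $u$ polynomials of degree at most $k$ in $v$ real variables realize at most $(4eku/v)^v$ sign patterns in $\{-,+\}^u$.*

**Lemma 5.** *There is a constant $C_0=C_0(d)$ such that, for every $r$ and outside a null set, configurations of $n$ points produce at most $C_0^nn^{dn}$ labelled graphs. If the points are relabelled in increasing order of first coordinate, they produce at most $C_0^nn^{(d-1)n}$ graphs.*

*Proof.* For $n\ge2$, apply Theorem 8 to the polynomials $\|x_i-x_j+z\|^2-r^2$ and $x_{i,1}-x_{j,1}$, where $i<j$ and $z\in\{-1,0,1\}^d$. Their signs determine the graph and the order of the first coordinates. Hence there are at most $(Cn)^{dn}$ pairs consisting of a graph and an order, with $C=C(d)$. Each relabelled graph accounts for $n!\ge(n/e)^n$ of these pairs. ∎

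Fix a separated pair $(A,B)$ and $p\le t$ with $\Phi(p;A,B)<\infty$. By compactness, there is a $\delta>0$ such that $|\operatorname{dist}(x,y)-r|\ge\delta$ on $A\times(A\cup B)$. Partition $A$ and $B$ into a total of $q$ pieces of diameter less than $\delta/2$. Whether a point of $A$ is adjacent to a point of $A\cup B$ then depends only on their pieces.

Let $n=\lfloor pm\rfloor$. The event that $n$ points lie in $B$ and the rest lie in $A$ has probability
$$\binom mn|A|^{m-n}|B|^n=e^{-m\Phi(p;A,B)+O(\log m)}.$$
On this event, $G_m$ is determined by the piece of each vertex and the graph induced on the vertices in $B$. The structure $S_m$ is determined by the number of points in each piece of $A$, the relabelled graph on $B$, and the pieces of its vertices. By Lemma 5, $G_m$ and $S_m$ almost surely take at most
$$q^mC_0^nn^{dn}\qquad\text{and}\qquad(m+1)^q(qC_0)^nn^{(d-1)n}$$
values, respectively.

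If $p<t$, these values fit in the codebook for large $m$. When $t>0$, continuity of $\Phi$ in $p$ shows that the restriction $p<t$ does not change the infimum (2). This settles the case $t>0$.

If $t=0$, then $n=0$. The $q^m$ labelled graphs fit in the codebook because $(\log M_m)/m\to\infty$. Among the structures, a single one has probability at least $|A|^m(m+1)^{-q}$. Optimizing over $A$ completes the proof. ∎

### C. Proof of Theorem 4: The most likely structure

The first formula in (3) is Theorem 3 with $M_m=1$. Every outcome outside the $M$ most likely ones has probability at most $1/M$, so
$$P_c(S_m,1)^\alpha\le\sum_s\mathbb P(S_m=s)^\alpha\le P_c(S_m,M)^\alpha+M^{1-\alpha}.\tag{9}$$
Taking $M=\lceil\kappa(r)^{-\alpha m/(\alpha-1)}\rceil$, which has rate zero, gives the second formula.

For the last assertion, let $\mathcal C_m$ be the set of structures of probability at least $e^{-Cm}$. It has at most $e^{Cm}$ elements. Put $c=C+1$, and give each $f\in\{D\le c\}$ a neighbourhood as follows.

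If $a(f)>0$, use Lemma 2 with $t=0$. If $a(f)=0$, the proof of Lemma 1 provides a compact set $A$ that avoids $r$ and has $\int_Af>1-\varepsilon$. Choose an open set $O\supseteq A$ whose closure still avoids $r$, and use $\{\mu:\mu(O)>1-\varepsilon\}$.

Take a finite subcover. By Lemma 2 and Sanov's theorem, the probability that $S_m\in\mathcal C_m$ while $L_m$ lies in no neighbourhood of the second kind is at most $e^{-cm+o(m)}<e^{-Cm}$. Each $s\in\mathcal C_m$ is therefore realized with at least $(1-\varepsilon)m$ points in one of finitely many fixed compact sets that avoid $r$. Partitioning these sets as in Section IV-B shows that those points induce a $q$-blow-up, with $q$ independent of $m$. ∎

## V. Conclusion

For $d\ge2$ and fixed connection range, we determined the strong converse exponent of a hard RGG on the cube and the torus. Its value at rate zero ties the most likely structure to the largest set avoiding the connection range. For vanishing ranges, Moser's constant governs the answer when the mean degree is much larger than $\log m/\log\log m$, and it ceases to do so when the mean degree is much smaller.

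Our formulas are variational, and evaluating the small-range limit is equivalent to solving Moser's problem. We have not treated mean degree exactly of order $\log m/\log\log m$. The case $d=1$ also needs a different argument, since both the Fourier decay in Lemma 4 and the gain in (8) are lost.

## Appendix A. Proofs of Theorem 5 and Corollary 1: Rates near the entropy

### A. The zero set of $I$ and the entropy

We first check that $a(\mathbf 1_K)=1-\gamma$. On the torus, $T\mathbf 1_K=\sigma(\Omega)>0$. On the cube, suppose that $x$ is outside the core. Some interior point is then farther than $r$ from $x$, and the segment to it contains an interior point at distance exactly $r$. Hence $T\mathbf 1_K(x)>0$. If $x$ is in the core, the sphere about $x$ meets $K$ only in $\partial K$, so $T\mathbf 1_K(x)=0$.

Since $D(\mathbf 1_K)=0$, Lemma 1 gives $I(t)=0$ for $t\ge1-\gamma$. For $t<1-\gamma$, apply Lemma 2 with $f=\mathbf 1_K$ and $c=1$. By Sanov's theorem, $\mathbb P(L_m\notin U)$ decays exponentially. Hence so does $P_c$ at rate $t$, and Theorem 2 gives $I(t)>0$.

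For Corollary 1, let $M_m$ have rate $t<1-\gamma$ for $Z_m$. There are at most $M_m$ outcomes of probability at least $1/M_m$, so their total probability tends to zero. Thus $H(Z_m)\ge(1-o(1))\log M_m$. Letting $t\uparrow1-\gamma$ gives both lower bounds.

For the upper bounds we argue as in [7]. Vertices in the core are adjacent to all others, and the number $n$ of remaining vertices has mean $(1-\gamma)m$. Specify the set of core vertices for $G_m$, or their number for $S_m$. This costs $O(m)$ nats. By Lemma 5, the remaining entropy is at most $dn\log m+O(m)$ for $G_m$ and $(d-1)n\log m+O(m)$ for $S_m$. Taking expectations proves the corollary. ∎

### B. The expansion on the torus

For the upper bound in (4), let $A$ be the closed ball of radius $\varepsilon$ about $0$, and let
$$B=\{y:\operatorname{dist}(0,y)\ge2\varepsilon,\ |\operatorname{dist}(0,y)-r|\ge2\varepsilon\}.$$
For small $\varepsilon$, this pair is separated, $|A|$ is a constant multiple of $\varepsilon^d$, and $|B|=1-O(\varepsilon)$. Hence $\Phi(1-\varepsilon;A,B)=(d-1)\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.

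For the lower bound, take a separated pair with $|A|>0$ and take $p\le1-\varepsilon$. Let $N$ be the compact set of points at distance exactly $r$ from some point of $A$. It is disjoint from $A\cup B$.

We use the theorem of Strichartz and Littman [22], [23] that averaging over spheres of a fixed radius is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(\mathbb R^d)$. Lift $A$ to $[0,1)^d$, and let $\tilde N$ be the preimage of $N$ in $[-1,2)^d$. On the lift of $A$, we have $\int\mathbf 1_{\tilde N}(x+ru)\,d\sigma(u)\ge\sigma(\Omega)$. Hence $\sigma(\Omega)|A|^{1/(d+1)}\le C(3^d|N|)^{d/(d+1)}$, which gives
$$|N|\ge c_0|A|^{1/d},\qquad c_0=c_0(d,r)>0.$$

For every $\lambda\ge1$, the log-sum inequality gives
$$\Phi(p;A,B)\ge\varepsilon\log\lambda-\log(\lambda|A|+|B|).$$
If $|A|\ge\varepsilon$, take $\lambda=1$. Then $\Phi\ge|N|\ge c_0\varepsilon^{1/d}$, which exceeds the required bound for small $\varepsilon$. Otherwise take $\lambda=\varepsilon/|A|$ and write $|A|=(y\varepsilon)^d$. Then
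$$\Phi\ge\varepsilon\log\frac\varepsilon{|A|}-\varepsilon+c_0|A|^{1/d}=(d-1)\varepsilon\log\frac1\varepsilon+\varepsilon\,(c_0y-d\log y-1).$$
The last factor is bounded below on $y>0$, which proves (4). ∎

## Appendix B. Proof of Theorem 6: Vanishing connection range

### A. Above the threshold

The hypothesis implies that $\Delta\to\infty$ and $\log m=o(\Delta\log\Delta)$. Fix $R\ge4$ and put $b=\lfloor1/(Rr)\rfloor-1$. Tile $[0,bRr)^d$ with $w=b^d\le m/\Delta$ cubes of side $Rr$, called *windows*. The remainder of $K$ has volume $\varepsilon_m\to0$. For large $m$, distances within a window are Euclidean.

*Lower bound.* Take $R>3d/\kappa_d$. By (1), there is a compact set $A\subseteq[1/R,1-1/R]^d$ that avoids $1/R$ and has $|A|\ge\kappa_d-3d/R$. Partition it into $q$ pieces as in Section IV-B, and place a scaled copy in each window. Points in different copies are nonadjacent.

All points fall in these copies with probability $((1-\varepsilon_m)|A|)^m$. On this event, $S_m$ is determined by the counts in $qw=o(m)$ pieces, so it takes at most $\binom{m+qw}m=e^{o(m)}$ values. Letting $R\to\infty$ gives $P_c(S_m,1)\ge\kappa_d^{\,m+o(m)}$.

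*Upper bound.* Let $P_n$ be the law of the structure of $n$ uniform points in the unit cube with range $1/R$. Let $\kappa=\kappa(1/R)$ for that cube, and fix $\kappa'\in(\kappa,1)$. We claim that, for some $\Lambda\ge2$,
$$\sum_sP_n(s)^{1+\Lambda/\log n}\le(\kappa')^n\qquad\text{for all }n\ge\Lambda.\tag{10}$$
Otherwise the inequality fails along a sequence with $n\ge\Lambda\to\infty$. Along this sequence, there are at most $e^{o(n\log n)}$ structures with $P_n(s)^{\Lambda/\log n}>\kappa^n$. By Theorem 1 with $t=0$, they contribute at most $\kappa^{n+o(n)}$ to the sum. The others contribute at most $\kappa^n$. This contradiction proves (10).

Put $\theta=2\Lambda/\log\Delta$. Use (10) when $n\ge\sqrt\Delta$ and the trivial bound $1$ otherwise. For large $m$, this gives
$$\sum_sP_n(s)^{1+\theta}\le(\kappa')^{n-\sqrt\Delta}\qquad\text{for all }n\ge0.\tag{11}$$

Let $\mathbf S$ be the list of the structures induced in the $w$ windows. We bound the number of lists compatible with a given value $s$ of $S_m$.

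Colour each window by the parities of its $d$ grid coordinates. Distinct windows of the same colour are more than $r$ apart. This also holds on the torus, because the unused strips have width at least $Rr$. Mark each vertex of a representative of $s$ with the colour of its window, or as lying in the remainder. There are at most $(2^d+1)^m$ markings.

The vertex set of each window is a union of connected components of the subgraph induced by its colour. There are at most $C_R=\lceil R\sqrt d\rceil^d$ such components in a window, because that many sets of diameter at most $r$ cover it. Naming one vertex from each component of each window determines $\mathbf S$, and this can be done in at most $(m+1)^{C_Rw}$ ways.

Consequently, if $\#\mathcal C_m\le M_m$, the event $S_m\in\mathcal C_m$ forces $\mathbf S$ into a deterministic set $\mathcal T$ with
$$\log\#\mathcal T\le\log M_m+O\Big(m+\frac{m\log m}\Delta\Big)=o(m\log\Delta).$$

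Condition on the counts $n_1,\dots,n_w$ in the windows and the count $n_0$ in the remainder. The law of $\mathbf S$ is then $P_{n_1}\otimes\dots\otimes P_{n_w}$. Hölder's inequality and (11) give
$$\mathbb P(\mathbf S\in\mathcal T\mid n_0,\dots,n_w)\le(\#\mathcal T)^{\frac\theta{1+\theta}}\,(\kappa')^{\frac{m-n_0-w\sqrt\Delta}{1+\theta}}\le e^{o(m)}(\kappa')^{m-n_0}.$$
The last step is uniform in the counts. It uses $\theta\log\#\mathcal T=o(m)$, $\theta\to0$ and $w\sqrt\Delta=o(m)$.

Since $\mathbb E(\kappa')^{m-n_0}\le(\kappa'+\varepsilon_m)^m$, we obtain $\limsup P_c(S_m,M_m)^{1/m}\le\kappa'$. Now let $\kappa'\downarrow\kappa$, then let $R\to\infty$ and use (1). This proves the formula for $P_c$. The analogue of (3) follows from (9), since the value of $M$ needed there has $\log M=O(m)=o(m\log\Delta)$.

### B. Below the threshold

Choose integers $b=b_m$ such that $\lambda=m/b^d$ satisfies
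$$\lambda/\max(\Delta,1)\to\infty,\qquad\lambda=o(\log m/\log\log m).$$
Then $(rb)^d=\Delta/\lambda\to0$. Tile $K$ with $w=b^d=o(m)$ equal cubes, and remove a margin of width $r$ from each. All points fall in the shrunken cubes with probability $(1-2rb)^{dm}=e^{-o(m)}$.

Given this event, the counts in the cubes are multinomial with equal probabilities. A most likely count vector has all its entries in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$, and its probability is at least $1/\binom{m+w}m=e^{-o(m)}$.

With these counts, the graph is a disjoint union of $w$ geometric graphs on at most $\lceil\lambda\rceil$ vertices each. By Lemma 5, their structures almost surely belong to a fixed set of size $k=e^{O(\lambda\log\lambda)}=m^{o(1)}$. The multiplicities of these structures determine $S_m$, which therefore takes at most $(m+1)^k=e^{o(m)}$ values. One of these values has probability $e^{-o(m)}$. ∎
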